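# An Iterated-Logarithm Threshold for Convergence of the Randomly Perturbed Redistributed Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The redistributed proximal bundle method of Hare and Sagastizábal is known to converge when its convexification parameter settles above a threshold that the method cannot observe. We analyze the remaining case. The method can converge to a nonstationary point of a quartic polynomial, and this failure is stable under perturbation of the data. We then add to each candidate point Laplace noise of scale $h(\delta)=O(\delta)$, where $\delta$ is the predicted decrease, and count exact ties in the convexification test as violations. For lower-$\mathcal C^2$ functions with a compact level set, all accumulation points are then almost surely stationary, whatever the final convexification parameter, provided $h(\delta)\log\log(1/\delta)/\delta\to\infty$ as $\delta\downarrow0$. This condition is sharp. If the quotient stays bounded, the variants without aggregation fail with probability arbitrarily close to one on smooth functions of two variables. For merely Lipschitz functions, runs with bounded convexification parameters yield Clarke critical points. If, in addition, $h$ is linear and there are infinitely many serious steps, these points are stationary for the limiting subdifferential.

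**Key words.** nonconvex optimization, nonsmooth optimization, bundle method, lower-$\mathcal C^2$, random perturbation

**AMS subject classifications.** 90C26, 49J52, 65K10

## 1. Introduction.

This paper concerns the problem

$$\min_{x\in\mathbb R^N}f(x),$$

where $f$ may be nonconvex and nonsmooth, and is known through an oracle returning a value and one subgradient.

The redistributed proximal bundle method of Hare and Sagastizábal [9], which grew out of [8], builds a cutting-planes model of $f+\frac\eta2|\cdot-\hat x|^2$ around the current center $\hat x$. It raises the convexification parameter $\eta$ only when it observes a negative linearization error. For a lower-$\mathcal C^2$ function, the parameter settles at some value $\bar\eta$. Theorem 1 of [9] shows that accumulation points are stationary if $\bar\eta$ exceeds a value $\rho^{id}$ that convexifies $f$ on a whole level set. It gives no conclusion otherwise, and the user cannot tell which case has occurred. Section 7 of [9] asks for a simple example of the second case. It also suggests, without proof, adding a diminishing random vector to each candidate point.

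Later work has avoided this case. Hare, Sagastizábal, and Solodov [10] change the update so that $\eta$ exceeds the observed nonconvexity by a fixed margin. Assuming that $\eta$ stays bounded, they obtain Clarke criticality up to the oracle error. Downshifting methods [14], [4] also impose a quadratic margin, and reach Clarke critical points of lower-$\mathcal C^1$ and upper-$\mathcal C^1$ functions. The complexity bounds of [12], [13] take a valid convexification parameter as input. The convergence rates of [1], [17] require models that lie below $f$ up to a uniform quadratic term, which is the property in doubt when $\bar\eta\le\rho^{id}$. The scheme of [16] adapts to an unknown modulus, but relies on a solver for proximal subproblems. To our knowledge, neither the original update below the threshold nor its suggested randomization has been analyzed.

We treat both. The candidate is perturbed by $h(\delta)\xi$, where $\delta$ is the predicted decrease, $h(t)\le\kappa t$, and $\xi$ has density proportional to $e^{-|\xi|}$. An exact tie in the test for $\eta$ counts as a violation, and no margin is introduced. For a function that is lower-$\mathcal C^2$ near a compact level set, we prove the following.

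1. Without noise, the hypothesis $\bar\eta>\rho^{id}$ can be dropped when there are finitely many serious steps. In general it can be replaced by a weaker condition on quantities that the method computes. It cannot be removed altogether (Theorem 1(a), (b) and Example 1).
2. No hypothesis on $\bar\eta$ is needed, almost surely, if
$$\lim_{t\downarrow0}\frac{h(t)\log\log(1/t)}{t}=\infty. \tag{1}$$
This holds with bundle selection and with compression to three elements (Theorem 1(c) and Corollary 1).
3. If the quotient in (1) stays bounded, every variant without aggregation can fail with probability arbitrarily close to one (Theorem 2).

Theorem 1 is proved for all Lipschitz functions, in terms of Clarke criticality, on the runs where $\eta$ stays bounded. For $h(t)=\kappa t$ and infinitely many serious steps, it gives stationarity for the limiting subdifferential. Without subdifferential regularity, this is a stronger conclusion than those of [4], [10], [14].

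The idea of perturbing the candidate is due to [9]. Randomness is also used in gradient sampling [2], and to strengthen stationarity in [6], but its role here is different. A run fails when a cut generated far away crosses the graph of $f$, and the centers approach the crossing from the side where the cut looks valid. Noise carries a center to the other side. This forces an increase of $\eta$, which can happen only finitely often.

Section 2 collects the assumptions and tools. Section 3 describes the bundle, and section 4 states the algorithm. Convergence is proved in section 5 and sharpness in section 6. Section 7 records what remains open.

## 2. Background, assumptions, and notation.

We write $B(x,r)$ for the open ball. For $U=B(y,r)$ we put $2U:=B(y,2r)$. The limiting subdifferential [15, Def. 8.3] is $\partial f$, and $\bar\partial f=\operatorname{conv}\partial f$ is Clarke's subdifferential of a Lipschitz function. A point $x$ is *stationary* if $0\in\partial f(x)$, and *critical* if $0\in\bar\partial f(x)$.

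The function $f$ is *lower-$\mathcal C^2$ near $x$* if $f+\frac\rho2|\cdot|^2$ is convex around $x$ for some $\rho$. At such a point the two subdifferentials agree, so critical and stationary mean the same.

Given $f:\mathbb R^N\to\mathbb R$, a starting point $x^0$, and $M_0>0$, our standing assumption is that

$$\mathcal L_0:=\{x:f(x)\le f(x^0)+M_0\}\text{ is compact, and $f$ is $L$-Lipschitz on an open set }\mathcal O\supset\mathcal L_0. \tag{2}$$

This covers functions that are lower-$\mathcal C^2$ near a compact level set, but not the indicator functions of [9, Example 4]. On $\mathcal L_0$ the oracle returns a Borel selection $g(x)\in\bar\partial f(x)$, so $|g(x)|\le L$.

**Proposition 1.** *Let* (2) *hold.*

(a) *If $f$ is lower-$\mathcal C^2$ near every point of a compact set $C\subset\mathcal L_0$, there is $\rho>0$ such that*
$$f(y)\ge f(x)+\langle g(x),y-x\rangle-\tfrac\rho2|y-x|^2\qquad(y\in C,\ x\in\mathcal L_0).$$

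(b) *The noncritical points of $\mathcal L_0$ are covered by countably many balls $U$ with $2U\subset\mathcal O$, each having a constant $c>0$ and a unit vector $u$ such that*
$$\langle g,u\rangle\ge5c\qquad(g\in\bar\partial f(x),\ x\in2U).$$
*Consequently $f(x-tu)\le f(x)-5ct$ whenever $t\ge0$ and $x,\,x-tu\in2U$.*

(c) *The nonstationary points of $\mathcal L_0$ are covered by countably many balls $U$ with $2U\subset\mathcal O$, each having a constant $c>0$ with the following property. Every closed ball in $2U$, with center $x$ and radius $t$, contains a point $x'$ with $f(x')\le f(x)-ct$.*

*Proof.* (a) Cover $C$ by finitely many balls on whose doubles $f+\frac{\rho_0}2|\cdot|^2$ is convex, and let $r$ be the least radius. For $|x-y|<r$, use the subgradient inequality. Otherwise the linearization error is at least $-2L|x-y|\ge-(2L/r)|x-y|^2$.

(b) At a noncritical point $\bar x$, separate $0$ from the compact convex set $\bar\partial f(\bar x)$, and use the upper semicontinuity of $\bar\partial f$. The last claim is Lebourg's mean value theorem [3]. Here and in (c), Lindelöf's theorem gives a countable subcover.

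(c) This is the decrease principle of [3]. By outer semicontinuity, a nonstationary point lies in a ball $U$ such that all limiting subgradients on $2U$ have norm greater than some $c>0$. Let $x'$ minimize $f+c|\cdot-x|$ over the given closed ball. If $x'$ were interior, the sum rule [15, Ex. 10.10] would give an element of $\partial f(x')$ of norm at most $c$. Hence $|x'-x|=t$ and $f(x')+ct\le f(x)$. ∎

We also use the conditional Borel–Cantelli lemma [7, Cor. 2.3]. If $(\mathcal F_n)$ is a filtration and $Y_n\in[0,1]$ is $\mathcal F_{n+1}$-measurable, then almost surely

$$\sum_nY_n<\infty\iff\sum_n\mathbb E[Y_n\mid\mathcal F_n]<\infty. \tag{3}$$

## 3. Bundling with concave cuts.

A bundle element $i$ is a convex combination, with weights $\lambda_{ij}$, of the information at past points $x^j$. It is an *oracle element* if it involves one point only. As in [9], it is stored relative to the center $\hat x$ as

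$$(e_i,d_i,\Delta_i,g^i)=\sum_j\lambda_{ij}\Big(f(\hat x)-f(x^j)-\langle g(x^j),\hat x-x^j\rangle,\ \tfrac12|x^j-\hat x|^2,\ x^j-\hat x,\ g(x^j)\Big).$$

Given $\eta\ge0$, put $E_i:=e_i+\eta d_i$ and $G_i:=g^i+\eta\Delta_i$. The *cut* of element $i$ is

$$\begin{aligned}q_i(y)&:=f(\hat x)-E_i+\langle G_i,y-\hat x\rangle-\tfrac\eta2|y-\hat x|^2\\&\phantom{:}=\sum_j\lambda_{ij}\Big(f(x^j)+\langle g(x^j),y-x^j\rangle-\tfrac\eta2|y-x^j|^2\Big).\end{aligned} \tag{4}$$

The second expression does not involve the center. Thus, while $\eta$ is fixed, $q_i$ is a fixed function, and at any center

$$E_i=f(\hat x)-q_i(\hat x),\qquad G_i=\nabla q_i(\hat x).$$

At iteration $n$ we have a center $\hat x^n$, a bundle $I_n$, and parameters $\eta_n\ge0$ and $\mu_n>0$. The model of [9] is $\varphi_n=\max_{i\in I_n}q_i+\frac{\eta_n}2|\cdot-\hat x^n|^2$, and its proximal point is

$$z^n:=\operatorname*{argmin}_y\Big\{\varphi_n(y)+\tfrac{\mu_n}2|y-\hat x^n|^2\Big\}.$$

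The dual of this quadratic program (QP), posed over the unit simplex, is

$$v_n:=\min_\alpha\Big\{\sum_{i\in I_n}\alpha_iE_i+\frac1{2\mu_n}\Big|\sum_{i\in I_n}\alpha_iG_i\Big|^2\Big\}. \tag{5}$$

A solution $\alpha^n$ defines the *aggregate* element, whose data we denote by $\bar q_n,\bar E_n,\bar G_n,\bar d_n,\bar\Delta_n$. With $s^n:=z^n-\hat x^n=-\bar G_n/\mu_n$, the predicted decrease and the dual value are

$$\delta_n:=f(\hat x^n)-\bar q_n(z^n)=\bar E_n+\big(\mu_n+\tfrac{\eta_n}2\big)|s^n|^2,\qquad v_n=\bar E_n+\tfrac{\mu_n}2|s^n|^2. \tag{6}$$

Finally, the observed nonconvexity is

$$\eta_n^{\min}:=\max\{-e_i/d_i:\ i\in I_n,\ d_i>0\},\qquad\max\emptyset:=-\infty.$$

## 4. Algorithmic development.

Let $\xi_0,\xi_1,\dots$ be independent copies of a random vector $\xi$ with density proportional to $e^{-|\xi|}$. Put $\mathcal F_n:=\sigma(\xi_0,\dots,\xi_{n-1})$. Let $h:(0,\infty)\to[0,\infty)$ be a Borel function with $h(t)\le\kappa t$ for some $\kappa>0$.

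**Algorithm 1 (perturbed redistributed bundle).**

**Step 0 (Initialization).** Choose $x^0$, $M_0>0$, $R_0>0$, $m\in(0,1)$, and $\Gamma>1$. Set $\hat x^0=x^0$, $I_0=\{0\}$, $(\mu_0,\eta_0)=(R_0,0)$, and $n=0$.

**Step 1 (QP subproblem).** Compute $z^n$, $\alpha^n$, and $\delta_n$. If $\delta_n=0$, stop.

**Step 2 (New bundle information).** From $I_n$ and the aggregate, choose a set $J_n$ containing the oracle element of the center, and containing either the aggregate or every $i$ with $\alpha_i^n>0$. Then set
$$\epsilon_n:=h(\delta_n)\xi_n,\qquad x^{n+1}:=z^n+\epsilon_n,$$
and call the oracle at $x^{n+1}$.

**Step 3 (Update $\mu$).** If $f(x^{n+1})>f(\hat x^n)+M_0$, make a *restart*: keep the center and $\eta$, set $\mu_{n+1}=\Gamma\mu_n$, reduce the bundle to the oracle element of the center, increase $n$, and go to Step 1. Otherwise set $\mu_{n+1}=\mu_n$ and $I_{n+1}=J_n\cup\{n+1\}$.

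**Step 4 (Serious step test).** If $f(x^{n+1})\le f(\hat x^n)-m\delta_n$, the step is *serious* and $\hat x^{n+1}=x^{n+1}$. Otherwise it is *null* and $\hat x^{n+1}=\hat x^n$.

**Step 5 (Update $\eta$).** Compute $\eta^{\min}_{n+1}$ at the center $\hat x^{n+1}$. If $\eta_{n+1}^{\min}<\eta_n$, set $\eta_{n+1}=\eta_n$. Otherwise set $\eta_{n+1}=\Gamma\eta^{\min}_{n+1}$, or $\eta_{n+1}=R_0$ if that product is zero. Increase $n$ and go to Step 1.

The choices of $\alpha^n$ and $J_n$ are arbitrary $\mathcal F_n$-measurable ones. This includes all three bundle management rules tested in [9].

*Remark* 1. For $h\equiv0$ this is the method of [9] with zero tolerance, written with one counter that is not reset at restarts. The only difference is that [9] leaves $\eta$ unchanged at an exact tie $\eta_{n+1}^{\min}=\eta_n$. Remark 3 shows why ties must be broken.

**Lemma 1** (behavior of the convexification parameter). *Let* (2) *hold.*

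(a) *All stored points lie in $\mathcal L_0$. Every $i\in I_n$ has $E_i\ge0$, and $E_i=0$ implies $G_i=g(\hat x^n)$.*

(b) *The sequence $\{\eta_n\}$ is nondecreasing. If it is bounded, it changes finitely many times.*

(c) *It is bounded on every run such that $f$ is lower-$\mathcal C^2$ near each accumulation point of the centers. If $f$ is lower-$\mathcal C^2$ near every point of $\mathcal L_0$, one bound serves for all runs.*

*Proof.* Step 3 discards points outside $\mathcal L_0$. The updates ensure $\eta_n>\eta_n^{\min}$, so $E_i>0$ when $d_i>0$. If $d_i=0$, the element involves only the point $\hat x^n$. This proves (a). Each change makes $\eta$ positive and multiplies it by at least $\Gamma$, which gives (b).

The points near which $f$ is lower-$\mathcal C^2$ form an open set. In the situation of (c), it contains the closure $C$ of $\{\hat x^n:n\ge n_0\}$ for some $n_0$. By Proposition 1(a), $\eta_n^{\min}\le\rho$ for $n\ge n_0$, so $\eta_n\le\max\{\eta_{n_0},R_0,\Gamma\rho\}$. For the last claim take $C=\mathcal L_0$ and $n_0=0$. ∎

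## 5. Convergence theory.

Assumption (2) is in force throughout this section. Fix a positive integer $H$, and let $T$ be the first $n$ with $\eta_n>H$ or $\delta_n=0$, with $T=\infty$ if there is none. Put

$$D:=\operatorname{diam}\mathcal L_0,\quad\Lambda:=\Big(2+\frac H{R_0}\Big)\frac{L^2}2,\quad M:=L+HD+\sqrt\Lambda,\quad K:=3+\frac{2H}{R_0}.$$

Using the element of the center in (5) shows that $0\le v_n\le L^2/(2\mu_n)$ at every iteration. Together with (6), this gives, for $n<T$,

$$\mu_n\delta_n\le\Lambda\le M^2,\qquad|G_i|\le M,\qquad\mu_n|s^n|^2\le\delta_n,\qquad|\bar G_n|^2\le\mu_n\delta_n. \tag{7}$$

We shall use the set of candidates that are serious and only moderately perturbed,

$$S_n:=\{x:\ f(x)\le f(\hat x^n)-m\delta_n,\ \ \mu_n|x-z^n|^2\le\delta_n\}.$$

For $n<T$ and $x\in S_n$, relations (4) and (7) and the inequality $\bar E_n\le\delta_n$ yield

$$|x-\hat x^n|\le2\sqrt{\delta_n/\mu_n},\qquad f(x)-\bar q_n(x)\le K\delta_n,\qquad|\nabla\bar q_n(x)|\le K\sqrt{\mu_n\delta_n}. \tag{8}$$

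### 5.1. Model properties.

We first show that the predicted decrease vanishes, even if the model is not a minorant. The null step estimate below is the classical one for convex bundle methods [11], [5], adjusted for noise.

**Lemma 2** (vanishing predicted decrease). *We have $\mathbb E\sum_{n<T}\mu_n\delta_n^2<\infty$. Almost surely on $\{T=\infty\}$:*

(a) *$\delta_n\to0$, $\bar G_n\to0$, and $x^{n+1}-\hat x^n\to0$;*

(b) *$\mu_n$ and $\eta_n$ are eventually constant;*

(c) *for all large $n$, step $n$ is serious if and only if $x^{n+1}\in S_n$.*

*Proof.* Choose $\gamma>0$ with $L\gamma+H\gamma^2\Lambda/(2R_0)\le(1-m)/2$. For a number $\tau>0$ to be fixed below, define the events

$$\mathcal A_n:=\{|\epsilon_n|\le\gamma\delta_n\},\qquad\mathcal B_n:=\{\mu_n\delta_n<\tau,\ \mu_n|\epsilon_n|^2>\delta_n\}.$$

Then $\mathbb P(\mathcal A_n\mid\mathcal F_n)\ge\pi_0:=\mathbb P(|\xi|\le\gamma/\kappa)>0$. For $\mathcal F_n$-measurable $\nu>0$ and $j\ge1$, Markov's inequality gives

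$$\mathbb P(\nu|\epsilon_n|^2>\delta_n\mid\mathcal F_n)\le(\kappa^2\nu\delta_n)^j\,\mathbb E|\xi|^{2j}. \tag{9}$$

Let $n+1<T$. Unless there is a restart, the aggregate is a convex combination of elements of $I_{n+1}$, so it can be used in (5) to bound $v_{n+1}$. For fixed weights, the objective of (5) is Lipschitz in $\eta\in[0,H]$ with constant $C_1:=D^2/2+MD/R_0$. We may therefore evaluate it at $\eta_n$ and add $C_1(\eta_{n+1}-\eta_n)$.

*Null steps.* Give weight $1-\theta$ to the aggregate and $\theta$ to the new element. The objective is then

$$v_n-\theta\big(q_{n+1}(z^n)-\bar q_n(z^n)\big)+\frac{\theta^2}{2\mu_n}|G_{n+1}-\bar G_n|^2 .$$

The choice $\theta=0$ gives $v_n$. On $\mathcal A_n$, the failure of the descent test implies

$$q_{n+1}(z^n)\ge f(x^{n+1})-L|\epsilon_n|-\tfrac H2|\epsilon_n|^2\ge\bar q_n(z^n)+\tfrac{1-m}2\delta_n .$$

The choice $\theta=(1-m)\mu_n\delta_n/(8M^2)\le1$ then gives at most $v_n-c_1\mu_n\delta_n^2$, where $c_1:=(1-m)^2/(32M^2)$.

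*Serious steps.* If $x^{n+1}\in S_n$, then by (8) the aggregate alone gives a value at most $(K+K^2/2)\delta_n$. Otherwise we use $v_{n+1}\le L^2/(2\mu_n)$, which is at most $L^2\delta_n/(2\tau)$ unless $\mathcal B_n$ occurs. In both cases $\mu_n\delta_n^2\le\Lambda\delta_n$.

*Restarts.* Here $v_{n+1}\le L^2/(2\mu_n)$ and $\mu_n\delta_n^2\le\Lambda^2/\mu_n$.

The three cases combine, with a deterministic constant $C_2$ depending on $\tau$, into

$$c_1\mu_n\delta_n^2\mathbf 1_{\mathcal A_n}\le v_n-v_{n+1}+\frac{L^2}{2\mu_n}\mathbf 1_{\mathcal B_n}+C_2\Big(\eta_{n+1}-\eta_n+\delta_n\mathbf 1_{\rm serious}+\frac{\mathbf 1_{\rm restart}}{\mu_n}\Big).$$

The terms in parentheses sum to at most $H+(f(x^0)-\min f)/m+\Gamma/((\Gamma-1)R_0)$. For $n=T-1$ the left-hand side is at most $c_1\Lambda^2/R_0$. Hence there is a deterministic $C_3$ such that, for every $k$,

$$c_1\sum_{n<\min\{T,k\}}\mu_n\delta_n^2\mathbf 1_{\mathcal A_n}\le C_3+\sum_{n<\min\{T,k\}}\frac{L^2}{2\mu_n}\mathbf 1_{\mathcal B_n}.$$

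By (9) with $\nu=\mu_n$ and $j=3$, the $n$th term on the right has conditional expectation at most $\frac12\tau L^2\kappa^6\,\mathbb E|\xi|^6\,\mu_n\delta_n^2$. Choose $\tau$ so that this is at most $\frac12c_1\pi_0\mu_n\delta_n^2$. Since $\{n<T\}\in\mathcal F_n$, taking expectations and letting $k\to\infty$ gives

$$\mathbb E\sum_{n<T}\mu_n\delta_n^2\le\frac{2C_3}{c_1\pi_0}.$$

Now work on $\{T=\infty\}$. Almost surely $\sum\delta_n^2<\infty$. By (3) and (9) with $\nu=1$ and $j=2$, eventually $|\epsilon_n|^2\le\delta_n$. Thus $x^{n+1}-\hat x^n\to0$, and by (2) the restarts cease. This and Lemma 1(b) prove (b), and (7) completes (a). Since $\mu_n$ is bounded, (3) and (9) with $\nu=\mu_n$ and $j=2$ give (c). ∎

For the next two lemmas fix $U=B(y,r)$, $c$, and $u$ as in Proposition 1(b). Inside $U$, a small predicted decrease requires a nearly tight cut whose slope disagrees with those of $f$.

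**Lemma 3** (existence of a blocking cut). *Consider a run with $T=\infty$ that satisfies Lemma* 2(a)–(c), *and suppose that $\hat x^n\to\bar x\in U$. There is $n_0$ with the following property. If $n_0\le n'\le n$ and none of the steps $n',\dots,n-1$ is serious, then some $i\in I_{n'}$ satisfies*

$$\langle G_i,u\rangle<2c\qquad\text{and}\qquad\delta_n\ge\frac c{2c+M}\,E_i .$$

*Proof.* Take $n_0$ so large that from then on the parameters are constant, $|\bar G_n|\le c$, and each new oracle element $j$ has $x^j\in2U$ and $H|x^j-\hat x^j|\le3c$.

The center is fixed between $n'$ and $n$. The aggregate at iteration $n$ is a convex combination of elements of $I_{n'}$ and of the oracle elements $n'+1,\dots,n$. All of these have $E_i\ge0$, and the latter have $\langle G_j,u\rangle\ge2c$. Let $\lambda$ be the total weight of the elements with $\langle G_i,u\rangle<2c$, which must belong to $I_{n'}$. Then

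$$c\ge\langle\bar G_n,u\rangle\ge2c(1-\lambda)-M\lambda,$$

so $\lambda\ge c/(2c+M)$. The one with least $E_i$ satisfies $\delta_n\ge\bar E_n\ge\lambda E_i$. ∎

### 5.2. Effect of the perturbations.

Before time $T$, the parameter $\eta$ increases only finitely often. By (3),

$$\sum_{n<T}P_n<\infty\quad\text{almost surely, where }P_n:=\mathbb P(\eta_{n+1}>\eta_n\mid\mathcal F_n). \tag{10}$$

If $h(\delta_n)>0$, the conditional density $p_n$ of $x^{n+1}$ given $\mathcal F_n$ satisfies

$$p_n(x')\ge e^{-|x'-x|/h(\delta_n)}\,p_n(x)\qquad\text{for all }x,x'. \tag{11}$$

This lets us compare $P_n$ with the probability of a serious step, however small the latter is.

Suppose that $h$ is positive near $0$. Choose $\delta_*>0$ so small that $h>0$ on $(0,\delta_*]$, that $H\delta_*\le c^2$, and that

$$\varrho:=2\sqrt{\delta_*/R_0}+2(K+\kappa)\delta_*/c\le\min\{r,c/H\}.$$

Call iteration $n$ *eligible* if $n<T$, $\mu_n\le H$, $\hat x^n\in U$, and $\delta_n\le\delta_*$. For such $n$, let $b_n$ be the maximum of the cuts $q_i$ with $\langle G_i,u\rangle\le3c$, where $i$ ranges over $J_n$ and the aggregate. By (7), $|\bar G_n|\le c$, so $b_n\ge\bar q_n$. Eligibility, $S_n$, and $b_n$ are all determined by $\mathcal F_n$.

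**Lemma 4** (crossing a blocking cut). *Let $\mathcal S$ be the set of eligible $n$ with $x^{n+1}\in S_n$. Almost surely,*

(a) $\displaystyle\sum_{n\in\mathcal S}\exp\Big(-\frac{2K\delta_n}{c\,h(\delta_n)}\Big)<\infty$;

(b) *$f(x^{n+1})-b_n(x^{n+1})>h(\delta_n)$ for all but finitely many $n\in\mathcal S$.*

*Proof.* Let $n$ be eligible and $0<t\le(K+\kappa)\delta_n$. Put

$$S_n(t):=\{x\in S_n:f(x)-b_n(x)\le t\}.$$

For $x\in S_n(t)$, set $x':=x-(2t/c)u$. By (8), the segment $[x,x']$ lies within distance $\varrho$ of $\hat x^n$, and hence in $2U$. On this segment, each cut entering $b_n$ satisfies $\langle\nabla q_i,u\rangle\le3c+H\varrho\le4c$. Proposition 1(b) therefore gives

$$f(x')\le f(x),\qquad f(x')-b_n(x')\le f(x)-b_n(x)-c\,\frac{2t}c<0 .$$

If $x^{n+1}=x'$, the step is thus serious, and one of the cuts entering $b_n$ has a negative error at the new center. This cut belongs to $J_n$ or is a convex combination of cuts in $J_n$. So some element of $I_{n+1}$ has a negative error, and Step 5 increases $\eta$. Translation preserves Lebesgue measure, so (11) yields

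$$P_n\ge\exp\Big(-\frac{2t}{c\,h(\delta_n)}\Big)\,\mathbb P\big(x^{n+1}\in S_n(t)\mid\mathcal F_n\big).$$

For $t=K\delta_n$ we have $S_n(t)=S_n$, by (8) and $b_n\ge\bar q_n$. Then (10) and (3) give (a). For $t=h(\delta_n)$ the exponential equals $e^{-2/c}$, and (10) and (3) give (b). ∎

### 5.3. Asymptotic behavior of Algorithm 1.

**Theorem 1** (convergence without a convexification threshold). *Let* (2) *hold. Almost surely, a run of Algorithm* 1 *on which $\{\eta_n\}$ is bounded, with final value $\bar\eta$, has the following properties.*

(a) *If the run stops, or has finitely many serious steps, its last center is critical.*

(b) *If the run is infinite and $\hat x^n\to\bar x$ along a subsequence, then $\bar x$ is critical or $\eta_n^{\min}\to\bar\eta$ along that subsequence.*

(c) *If $h$ satisfies* (1), *every accumulation point of the centers is critical.*

(d) *If $h(t)=\kappa t$ and there are infinitely many serious steps, every accumulation point $\bar x$ of the centers satisfies $0\in\partial f(\bar x)$.*

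*Proof.* There are countably many integers $H$ and balls $U$, so we may discard all the corresponding null sets at once. On an infinite run with $\{\eta_n\}$ bounded, $\{\mu_n\}$ is bounded too, by Lemma 2. We take $H$ above both sequences, so that $T=\infty$.

(a) If $\delta_n=0$, then $\bar E_n=0$ and $\bar G_n=0$ by (6). Lemma 1(a) gives $g(\hat x^n)=\bar G_n=0$.

Suppose instead that the run is infinite, with a noncritical last center $\hat x$. Choose $U\ni\hat x$ from Proposition 1(b), and fix a large $n'$ in Lemma 3. An element of $I_{n'}$ with $\langle G_i,u\rangle<2c$ has $G_i\ne g(\hat x)$, and hence $E_i>0$. As $I_{n'}$ is finite, Lemma 3 bounds $\delta_n$ away from zero for $n\ge n'$. This contradicts Lemma 2.

(b) We adapt the margin argument of [10]. Let $\bar x$ be noncritical, and choose $U\ni\bar x$. If the conclusion fails, then $\eta_n^{\min}\le\bar\eta-\gamma$ along a further subsequence, for some $\gamma>0$. Along it, eventually $E_i\ge\gamma d_i$ for all $i\in I_n$, so

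$$\gamma\bar d_n\le\bar E_n\le\delta_n\to0.$$

Hence the weight that the aggregate gives to points outside $2U$ tends to zero. Also $|\bar\Delta_n|^2\le2\bar d_n\to0$. It follows that $\liminf\langle\bar G_n,u\rangle\ge5c$ along this subsequence, contradicting $\bar G_n\to0$.

(c) By (a), we may assume that there are infinitely many serious steps. Suppose that an accumulation point $\bar x$ is noncritical, and choose $U\ni\bar x$. All but finitely many serious steps starting in $U$ belong to the set $\mathcal S$ of Lemma 4. By (1), for small $t$,

$$\exp\Big(-\frac{2Kt}{c\,h(t)}\Big)\ge\big(\log(1/t)\big)^{-1/2}\ge\sqrt t .$$

Lemma 4(a) therefore gives, after omitting finitely many terms,

$$\sum_{n\in\mathcal S}\sqrt{\delta_n}\le\sum_{n\in\mathcal S}\big(\log(1/\delta_n)\big)^{-1/2}<\infty . \tag{12}$$

By (8), the serious steps starting in $U$ have finite total length. Take $n$ such that $|\hat x^n-\bar x|$ plus the remaining length is less than the distance from $\bar x$ to the complement of $U$. The centers never leave $U$ afterwards, and so $\hat x^n\to\bar x$.

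We next show that $\delta_n$ cannot decrease fast enough for (12) to hold. Let $n<n^+$ be consecutive serious iterations, with $n$ large. Lemma 3, applied to the iterations $n+1\le n^+$, gives $i\in I_{n+1}$ with

$$\langle\nabla q_i(x^{n+1}),u\rangle<2c,\qquad\delta_{n^+}\ge\frac c{2c+M}\big(f(x^{n+1})-q_i(x^{n+1})\big).$$

This is not the element $n+1$, whose slope along $u$ is at least $5c$. So $i\in J_n$. Moreover $\langle\nabla q_i(\hat x^n),u\rangle\le2c+H\varrho\le3c$, and hence $q_i\le b_n$. Lemma 4(b) now yields

$$\delta_{n^+}\ge\frac c{2c+M}\,h(\delta_n).$$

Let $\ell_k$ be the value of $\log(1/\delta_n)$ at the $k$th serious step, so that $\ell_k\to\infty$. By (1), $\delta_n/h(\delta_n)\le\log\ell_k$ at that step when $k$ is large. Thus, for large $k$,

$$\ell_{k+1}\le\ell_k+\log(2+M/c)+\log\log\ell_k\le\ell_k+\sqrt{\ell_k}.$$

This implies $\sqrt{\ell_{k+1}}\le\sqrt{\ell_k}+\frac12$. Hence $\sqrt{\ell_k}=O(k)$ and $\sum_k\ell_k^{-1/2}=\infty$, contradicting (12).

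(d) Now take $U$ and $c$ from Proposition 1(c). Define eligibility as before, with a new $\delta_*$, and put

$$t:=4K\delta_n/c,\qquad t':=K\delta_n/(L+c).$$

By (7) and (8), we can choose $\delta_*$ so that the following holds for eligible $n$. All points within distance $t+t'$ of $S_n$ lie in a ball around $\hat x^n$ that is contained in $2U$ and on which $|\nabla\bar q_n|\le c/2$. Let

$$X_n:=\{x:\ f(x)\le f(\hat x^n)-m\delta_n,\ \ f(x)<\bar q_n(x)\}.$$

As in Lemma 4, $x^{n+1}\in X_n$ forces an increase of $\eta$.

For $x\in S_n$, Proposition 1(c) gives $x'$ with $|x'-x|\le t$ and $f(x')\le f(x)-4K\delta_n$. By (8),

$$f(x')-\bar q_n(x')\le K\delta_n-4K\delta_n+2K\delta_n=-K\delta_n.$$

The choice of $t'$ then gives $B(x',t')\subset X_n$. By (11),

$$\int_{X_n\cap B(x,t+t')}p_n\ \ge\ \operatorname{vol}B(0,t')\;e^{-(t+t')/(\kappa\delta_n)}\,p_n(x).$$

Integrate over $x\in S_n$. By Fubini's theorem, the left-hand side integrates to at most $\operatorname{vol}B(0,t+t')\int_{X_n}p_n$. Therefore

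$$P_n\ge\Big(\frac{t'}{t+t'}\Big)^Ne^{-(t+t')/(\kappa\delta_n)}\;\mathbb P(x^{n+1}\in S_n\mid\mathcal F_n).$$

The factor is a positive constant, because $t$ and $t'$ are proportional to $\delta_n$. By (10), (3), and Lemma 2, almost surely only finitely many serious steps start in $U$. When there are infinitely many serious steps, $U$ thus contains no accumulation point. These balls cover all nonstationary points of $\mathcal L_0$. ∎

For lower-$\mathcal C^2$ functions, no hypothesis on the run remains.

**Corollary 1.** *Let $\mathcal L_0$ be compact, let $f$ be lower-$\mathcal C^2$ near each of its points, and let $h$ satisfy* (1). *Almost surely, Algorithm* 1 *stops at a stationary point, or every accumulation point of its centers is stationary. The expected number of iterations with $\delta_n>\varepsilon$ is $O(\varepsilon^{-2})$.*

*Proof.* Lower-$\mathcal C^2$ functions are locally Lipschitz, so (2) holds. Lemma 1(c) gives a deterministic bound $H$ on $\eta_n$, and critical points in $\mathcal L_0$ are stationary. Apply Theorem 1(a), (c) and the first assertion of Lemma 2. ∎

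*Remark* 2. Parts (a) and (b) of Theorem 1 include the deterministic case $h\equiv0$. The proof of (b) needs only $E_i\ge0$, so it also applies with the tie convention of [9]. If $\bar\eta$ exceeds a constant $\rho$ that satisfies Proposition 1(a) on $\mathcal L_0$, then $\eta_n^{\min}\le\rho<\bar\eta$. Part (b) then gives the stationarity conclusions of [9, Thm. 1(a)].

## 6. Counterexamples and sharpness.

In this section the bundle is managed by a *selection rule*, meaning that $J_n\subset I_n$. No aggregate is stored, and all elements with positive multipliers are kept. Variants 1 to 4 of [9, Table 1] are of this type.

### 6.1. The unperturbed method.

*Example* 1 (stable failure on a quartic). Take $h\equiv0$, $x^0=0$, and the default parameters of [9], namely $R_0=M_0=10$, $m=0.05$, and $\Gamma=2$. Let

$$f(x)=x+\psi(x),\qquad\psi(x)=(8x-1)(x-1)^3 .$$

Then $\psi'(x)=(x-1)^2(32x-11)$ and $\psi''(x)=(x-1)(96x-54)$. On $[0,\frac18]$ we have $\psi''>0$ and $-11<f'<-4$, and $\psi$ decreases to its simple zero $\frac18$.

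Since $f'(0)=-10$, the first candidate is $x^1=1$. As $f(1)=f(0)=1$, the step is null. Its cut is the line $y\mapsto y$, whose error at a center $\hat x$ is $\psi(\hat x)$.

Suppose that $\hat x\in[0,\frac18)$ and $\eta=0$, and that the bundle consists of this line, the tangent at $\hat x$, and possibly tangents at smaller centers. The first two meet at the Newton point

$$z=\hat x-\psi(\hat x)/\psi'(\hat x)\in(\hat x,\tfrac18).$$

The older tangents are strictly lower there. Since $f'(\hat x)<-4<10(\hat x-z)<1$, the point $z$ solves the QP, and both multipliers are positive. The step is serious, because

$$f(\hat x)-f(z)\ge4(z-\hat x)\ge\tfrac4{11}\delta .$$

All the old cuts have positive errors at $z$, so $\eta$ stays zero.

The centers are thus Newton's iterates for $\psi$. They converge to $\frac18$, where $f'=-279/64$. No tie occurs, so this is also a run of the method of [9]. With any small positive tolerance, that method reports success near $\frac18$.

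Now perturb $x^0$ and $R_0$ slightly, and perturb $f$ slightly in $\mathcal C^2([-1,2])$. The first cut changes only slightly. Its difference from $f$ remains strictly convex and decreasing on a neighborhood of $[0,\frac18]$, with a simple zero near $\frac18$. The same argument applies, so the failure persists.

*Remark* 3. With the same parameters and $f(x)=x+11x(x-1)^3$, the cut from $x^1=1$ has error exactly zero at $x^0=0$. If this tie leaves $\eta=0$, the next model is $\max\{-10y,y\}$. The method then stops with $\delta=0$ at a point where $f'=-10$.

### 6.2. Perturbations that are too small.

In two dimensions the centers can slide along the crossing, at a distance from it proportional to $\delta_n$. This produces the lower bound that matches (1).

**Theorem 2** (sharpness). *Fix $R_0,M_0,m,\Gamma$ and a selection rule.*

(a) *For every $A>0$ there are a coercive $\mathcal C^\infty$ function on $\mathbb R^2$ and a nonempty open set of starting points from which the centers converge to a nonstationary point, for every sequence of perturbations with $|\epsilon_n|\le A\delta_n$.*

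(b) *Suppose that $\limsup_{t\downarrow0}h(t)\log\log(1/t)/t<\infty$. For every $\varepsilon>0$ there are a coercive $\mathcal C^\infty$ function on $\mathbb R^2$ and a nonempty open set of starting points from which Algorithm* 1 *converges to a nonstationary point with probability at least $1-\varepsilon$.*

*Proof.* Dividing $f$, $R_0$, and $M_0$ by $R_0$ preserves the QP solutions and the tests, and divides $\delta_n$ by $R_0$. After rescaling $A$ and $h$, we may thus assume $R_0=1$.

(a) Put $a:=(1-m)/2$ and take $0<\beta\le\min\{a/(100A),\sqrt{M_0}/2\}$. Write points as $(p,y)$. Let $f$ be any coercive $\mathcal C^\infty$ function with

$$f=\tfrac a2p^2+\beta y\ \text{ on }B_1:=B(0,\tfrac\beta4),\qquad f=\ell:=-\beta y\ \text{ on }B_2:=B\big((0,-\beta),\tfrac\beta4\big).$$

Such a function exists because the two discs have disjoint closures. Let $W:=\frac a2p^2+2\beta y$, which equals $f-\ell$ on $B_1$, and define

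$$\Omega:=\{(p,y):\ 0<p<\beta/10,\ \ 0<W<a^2p^2\}.$$

On $\Omega$ we have $|y|\le ap^2/(4\beta)$. Hence $\Omega\subset B(0,\beta/8)$, and $0<f=W/2+ap^2/4<\beta^2/400$ there.

Let $x^0=(p,y)\in\Omega$. Then $z^0=((1-a)p,\,y-\beta)$ and $\delta_0\le2\beta^2$, so $|\epsilon_0|\le\beta/100$. Thus $x^1\in B_2$ and $\frac34\beta^2<f(x^1)<\frac54\beta^2$. The step is null, without a restart. The new cut is $\ell$, with error $W(x^0)>0$, so $\eta_1=0$.

Suppose now that $\eta=0$ and the center is $\hat x=(p,y)\in\Omega$. Suppose also that the bundle consists of $\ell$, the tangent plane $q$ at $\hat x$, and possibly tangent planes at earlier centers, with first coordinates $p_j>p$. For the QP with only $q$ and $\ell$, the multiplier $\alpha$ of $q$ and the step are

$$\alpha=\frac{W+2\beta^2}{a^2p^2+4\beta^2},\qquad s=-\big(\alpha ap,\ (2\alpha-1)\beta\big).$$

Indeed, these values give $q(z)=\ell(z)$ at $z=\hat x+s$, and $|2\alpha-1|\le a^2p^2/(4\beta^2)$. In particular $\alpha\in[0.49,0.51]$, and the second component of $s$ has modulus at most $ap/80$.

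The tangent plane at an earlier center differs from $\frac a2p^2+\beta y$ by $-\frac a2(p-p_j)^2$, as a function of $(p,y)$. Since the step decreases the first coordinate, that plane is strictly below $q$ at $z$. So $z$ solves the full QP, and exactly $q$ and $\ell$ have positive multipliers. Moreover,

$$\tfrac15a^2p^2\le\delta=(1-\alpha)W+|s|^2\le a^2p^2,\qquad\beta|\epsilon|\le\frac{a^3p^2}{100},\qquad|\epsilon|\le\frac{ap}{1000}.$$

The candidate $x^+=z+\epsilon=(p^+,y^+)$ therefore lies in $B_1$, and $0.4\,ap\le p-p^+\le0.6\,ap$. Hence

$$w:=f(x^+)-q(x^+)=\tfrac a2(p-p^+)^2\in[0.08\,a^3p^2,\ 0.18\,a^3p^2].$$

Since $|\nabla q|\le2\beta$ and $|\nabla(q-\ell)|\le3\beta$, we obtain

$$\begin{aligned}f(x^+)-f(\hat x)+\delta&=w+\langle\nabla q,\epsilon\rangle\le0.2\,a^3p^2\le a\delta\le(1-m)\delta,\\ W(x^+)&=w+\langle\nabla(q-\ell),\epsilon\rangle\in[0.05\,a^3p^2,\ 0.21\,a^3p^2].\end{aligned}$$

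The first line shows that the step is serious. The second, with $p^+\ge0.7p$, shows that $x^+\in\Omega$. All the old cuts have positive errors at $x^+$, so $\eta$ stays zero. This completes the induction.

The centers thus converge to the origin, where $\nabla f=(0,\beta)\ne0$. The induction also shows that

$$\delta_n\le t_n:=2\beta^2(1-0.4a)^{2n}\qquad\text{whenever }|\epsilon_j|\le A\delta_j\text{ for all }j<n. \tag{13}$$

(b) Choose $A>0$ and $t_*\in(0,1/e)$ such that $h(t)\le At/(4\log\log(1/t))$ on $(0,t_*]$. Use the construction of (a) with $2\beta^2\le t_*$. Suppose that

$$|\xi_n|\le4\log\log(1/t_n)\qquad\text{for all }n.$$

By induction and (13), $|\epsilon_n|\le A\delta_n$ for all $n$, so the centers converge to the origin. In $\mathbb R^2$ we have $\mathbb E\,e^{|\xi|/2}=4$. By Markov's inequality, the displayed event fails with probability at most

$$4\sum_{n\ge0}\Big(\log\frac1{2\beta^2}+2n\log\frac1{1-0.4a}\Big)^{-2}.$$

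This tends to zero as $\beta\downarrow0$. ∎

## 7. Conclusion.

The case left open in [9, Thm. 1] contains failures that are stable under perturbation, and the randomization suggested there removes them once exact ties are broken. Among noise scales $h(t)\le\kappa t$ for which the quotient in (1) has a limit in $[0,\infty]$, Corollary 1 and Theorem 2 give an exact criterion. Almost sure stationarity holds for all lower-$\mathcal C^2$ problems with a compact level set, and for all bundle rules of Step 2, if and only if that limit is infinite. Theorem 2(a) shows that the tail of the noise matters too, since no fixed bound $|\epsilon_n|\le A\delta_n$ is compatible with convergence on all such problems.

The stationarity guarantee is asymptotic. A small predicted decrease at a single iteration does not certify it, and the margin of [10] remains the simpler choice when a stopping certificate is needed. Hare and Sagastizábal also expected limits to be local minimizers at which $\bar\eta$ exceeds the local convexification threshold, and we have proved neither property. We do not know whether (1) is necessary for the fully compressed bundle, or what the threshold is for Gaussian noise, for which (11) fails.
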